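# A Doubly Exponential Filter Hierarchy for Recovery of Contraction in Dynamic Surface Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic surface control (DSC) replaces the derivatives in a contracting backstepping law by filters with time constants $\mu_2,\dots,\mu_n$. This paper asks whether the filtered loop is still contracting. We consider globally Lipschitz strict feedback plants with unit control coefficients, and tuning functions whose slopes lie between two positive constants. The loop is globally contracting when $\mu_2$ and the ratios $\mu_{j+1}/(\mu_2\cdots\mu_j)$ are small. Conversely, for $n\ge4$ integrators with non-affine tuning functions and small time constants, the ratios with $j\ge3$ must be bounded, or a suitable disturbance rules out contraction in every metric. If no time constant exceeds a small $\mu$, the smallest must therefore be of order $\mu^{2^{n-3}}$ or less. We also construct a smooth tuning function, arbitrarily close to linear, for which a common filter parameter fails without any disturbance. On $n\ge6$ integrators, almost every initial plant state then produces exponential divergence once the parameter is small enough.

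## I. Introduction

Backstepping with strongly increasing tuning functions gives contracting error dynamics, so any two trajectories converge to each other [2], [3]. Dynamic surface control [4] avoids differentiating the virtual controls by filtering them. Rayguru and Kar [1] combined the two ideas, allowing nonlinear tuning functions and adding a disturbance observer. Using partial contraction of the filters on compact sets, they argued that backstepping performance is recovered, in the absence of disturbances, whenever a common filter parameter lies below a maximum value. Their work suggests a question that does not appear to have been studied: *is the complete DSC loop contracting?*

Earlier results do not settle this. For Lipschitz plants, [4] obtains global exponential stabilization by choosing linear gains and filter constants recursively. A singular perturbation analysis of DSC is given in [5]. Linear loops with filtered derivatives are stable at all sufficiently high bandwidths [8], [9]. Contraction theory for two time scales was developed in [6], [7], and the explicit bounds of [7] require Lipschitz constants that are uniform in the small parameter. DSC lacks this uniformity, because each virtual control contains the preceding filter error divided by its time constant.

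We answer the question under Assumptions 1–3 below.

1. Theorem 1 proves global contraction when each time constant is small compared with the *product* of the preceding ones. The control gains need not be large.
2. Theorem 2 shows, for integrator chains with small time constants, that this hierarchy is necessary up to a constant from $\mu_4$ on. This holds for every choice of non-affine tuning functions. With a common small parameter $\mu$ and $n\ge4$, the tolerable variation of their slopes has exact order $\mu^{(n-3)/2}$.
3. Theorem 3 exhibits a nearly linear tuning function that makes an undisturbed chain of $n\ge5$ integrators have diverging solutions for all small common $\mu$. This cannot happen for $n\le4$. For $n\ge6$ the initial state can be fixed independently of $\mu$, arbitrarily close to the origin.

The proofs adapt several classical ideas: averaging of parametric oscillations [13], peaking [14], Kaplan's weighted integral method [15], and Weierstrass's lacunary series.

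Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is an operator norm, and $\Delta$ denotes the difference between two solutions. The positive constants $c,C$ may change from line to line and never depend on the filter time constants.

### A. Prerequisites From Contraction Theory

We call a system *contracting* with rate $\beta>0$ if some fixed norm $V$ of the difference of any two solutions with the same inputs satisfies $D^+V\le-\beta V$. The general definition [10] allows a uniformly positive definite metric that depends on state and time. Global contraction in any such metric forces all solutions with the same inputs to converge to each other.

*Lemma 1 (bounded real lemma [11]):* Let $\dot X=A_0X+B_0w$, $y=C_0X$ have a Hurwitz state matrix and $H_\infty$ norm less than $1/\delta$. Then some positive definite quadratic form in $X$ decays at a fixed exponential rate along all solutions with $|w|\le\delta|y|$.

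*Lemma 2:* Let $\dot Y=h(t,Y)$ be smooth, periodic in $t$ and globally Lipschitz in $Y$, with $h(t,0)=0$. Suppose its linearization at $0$ has a Floquet multiplier of modulus greater than one. Then the initial states whose solutions tend to $0$ form a set of measure zero.

Lemma 2 is the standard consequence of the center-stable manifold theorem given in [12], applied to the period map.

## II. System Description

For $n\ge2$, consider
$$\dot x_i=f_i(x_1,\dots,x_i)+x_{i+1}+d_i,\qquad 1\le i\le n,\qquad x_{n+1}=u. \tag{1}$$
This is the plant of [1] with unit control coefficients. The output $x_1$ is to track $x_d$.

*Assumption 1:* Each $f_i$ is smooth and globally Lipschitz with constant $L$.

*Assumption 2:* The signals $x_d$ and $d$ are smooth and have bounded first derivatives.

*Assumption 3:* The tuning functions $\chi_i:\mathbb R\to\mathbb R$ are smooth, and $0<k\le\chi_i'\le K$.

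The range of $\chi_i'$ is an interval. We denote its midpoint by $k_i$ and its half-length by $\delta_i$. Thus $\delta_i>0$ exactly when $\chi_i$ is not affine.

### A. Backstepping Design

*Lemma 3 ([1], [2]):* For $d=0$, backstepping gives the error dynamics $\dot z=B(z)$, where
$$B_i(z)=-z_{i-1}-\chi_i(z_i)+z_{i+1},\qquad z_0=z_{n+1}=0.$$
The Jacobian of $B$ has symmetric part at most $-kI$ and norm at most $K+2$. Hence these dynamics are contracting with rate $k$.

## III. Dynamic Surface Control

Let $a_1=x_d$, let $a_2,\dots,a_n$ be the filter states, and put
$$z_i=x_i-a_i,\qquad g_i=\chi_i(z_i)+z_{i-1}.$$
The control law of [1], with one time constant for each filter, is
$$\alpha_{i+1}=-f_i-g_i+\dot a_i-\hat d_i\quad(1\le i\le n),\qquad u=\alpha_{n+1}, \tag{2}$$
$$\mu_i\dot a_i=-a_i+\alpha_i\quad(2\le i\le n). \tag{3}$$
The *standard initialization* is $a_i(0)=\alpha_i(0)$. The closed loop is globally Lipschitz, so its solutions exist for all time.

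### A. High Gain Disturbance Observer

The observer $\hat d_i=\xi_i+x_i/\epsilon$, $\ \epsilon\dot\xi_i=-(\hat d_i+f_i+x_{i+1})$ gives
$$\epsilon\dot{\hat d}=d-\hat d. \tag{4}$$
This equation does not involve the rest of the loop. We therefore regard $x_d,d,\hat d$ as inputs and $(x,a_2,\dots,a_n)$ as the state. Theorems 1 and 2 hold for every $\epsilon>0$, and also without an observer, that is, with $\hat d=0$.

## IV. Problem Description

Define $e_i=\mu_{i+1}a_{i+1}$ for $i<n$, $e_n=0$, and $p=z+e$. Substituting (2) and (3) in (1) gives
$$\dot p=B(z)+d-\hat d,\qquad z=p-e. \tag{5}$$
Conversely, (2), (3) and (5) imply (1). The DSC loop is thus the backstepping system with its argument displaced by $e$. The problem is to find the time constants for which contraction survives this displacement. Put
$$M_1=1,\qquad M_j=\mu_2\cdots\mu_j .$$

### A. Recovery of Contraction With Separated Filters

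**Theorem 1:** Let Assumptions 1–3 hold, and suppose that
$$\eta:=4(L+K+1)\sum_{i=2}^n4^{i-2}\frac{\mu_i}{M_{i-1}}<\frac{k}{K+2}. \tag{6}$$
Then the loop (1)–(3) is globally contracting with rate $k-(K+2)\eta$.

**Proof:** Put $W_2=4(L+K+1)$ and $W_{i+1}=4W_i/\mu_i$, so that $\eta=\sum_i\mu_iW_i<1$. By induction, $\mu_i<1/W_2$ and $W_{i+1}\ge16W_i$. Since $(\Delta p,\Delta a)$ is an invertible linear function of the state difference,
$$V=\max\{|\Delta p|,\ |\Delta a_2|/W_2,\dots,|\Delta a_n|/W_n\}$$
is a norm of that difference. We have $|\Delta e|\le\eta V$ and $|\Delta z|\le2V$. Therefore
$$|\Delta f_i|+|\Delta g_i|\le\Big(\tfrac12W_2+L\sum_{l=2}^iW_l\Big)V .$$

We claim that $|\Delta\alpha_i|\le W_iV/2$. For $i=2$ this follows from the last inequality. If it holds for $i$, then (3) gives $|\Delta\dot a_i|\le3W_iV/(2\mu_i)$. Hence
$$|\Delta\alpha_{i+1}|\le\Big(\frac12+2L+\frac3{2\mu_i}\Big)W_iV\le\frac{2W_iV}{\mu_i}=\frac{W_{i+1}V}{2}.$$

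If the maximum in $V$ is attained at $|\Delta a_i|/W_i$, the claim and (3) show that this term has derivative at most $-V/(2\mu_i)\le-kV$. If it is attained at $|\Delta p|$, then (5) and Lemma 3 give $D^+|\Delta p|\le-kV+(K+2)\eta V$. $\diamond$

### B. Loss of Contraction With Disturbances

Call the loop *resonant* if, for $x_d=0$ and some $d$ satisfying Assumption 2, it has a solution with periodic $z$ to which almost no solution with the same inputs converges. A resonant loop is not globally contracting in any metric.

**Theorem 2:** Let $f=0$ and let Assumption 3 hold.

(a) Let $n\ge4$, and let $\chi_1$ and $\chi_3,\dots,\chi_{n-1}$ be non-affine. There are $\mu_0,C>0$, depending on the tuning functions, such that a loop with all $\mu_i\le\mu_0$ is resonant unless
$$\mu_{j+1}\le C\mu_2\cdots\mu_j\qquad(3\le j\le n-1). \tag{7}$$

(b) Let $n\ge3$ and let all $\mu_i$ equal $\mu$. There are $\mu_0,c,C>0$, depending only on $n,k,K$, such that for $\mu\le\mu_0$:

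- the loop is contracting if $\max_i\delta_i\le c\,\mu^{(n-3)/2}$;
- the loop is resonant if $n\ge4$ and $\min(\delta_1,\delta_{n-1})\ge C\mu^{(n-3)/2}$.

The proof uses an auxiliary linear system. Replace $\chi_i(z_i)$ by $k_iz_i+w_i$ and set $x_d=d=\hat d=0$. Let $G(s)$ be the transfer matrix from $w$ to $z$, and let $J$ be the matrix of $B$ for the tuning functions $k_iz_i$. For solutions proportional to $e^{st}$, equation (5) and its last row read
$$s(z+e)=Jz-w,\qquad (s+k_n)z_n=-z_{n-1}-w_n. \tag{8}$$
Put $F_l=(1+\mu_ls)^{-1}$, $\ \Phi_{ij}=\prod_{l=i+1}^jF_l$, $\ \sigma=\min\{|s|,1/\min_l\mu_l\}$, and
$$T_{ji}=\begin{cases}s^{j-i-1}\Phi_{ij}(1-\Phi_{jn}),&i<j,\\-s^{j-i-1}\Phi_{in},&i\ge j.\end{cases}$$

*Lemma 4:* There are $\lambda_0\ge1$, $\mu_0\le1$ and $C$, depending only on $n,k,K$, such that the linear system is exponentially stable when all $\mu_i\le\mu_0$. For $\operatorname{Re}s\ge0$ we then have $\|G(s)\|\le C$ if $|s|\le\lambda_0$, and
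$$|G_{ji}|\le\frac{C\sigma^{j-i}}{|s|},\qquad|G_{ji}-T_{ji}|\le\frac{C\sigma^{j-i}}{|s|^2}\qquad\text{if }|s|\ge\lambda_0. \tag{9}$$

**Proof:** For a solution proportional to $e^{st}$, we have $a_{i+1}=F_{i+1}(sa_i-g_i)$. Hence
$$a_j=-\sum_{i<j}s^{j-i-1}\Phi_{ij}\,g_i . \tag{10}$$
Also $s^{n-j+1}x_j=u=sa_n-g_n$. For $s\ne0$ these relations give $z=Tg$. Here $g=Ez+w$, where $E$ has diagonal entries $k_i$ and ones just below the diagonal.

Let $|s|\ge1$. Since $|F_l|\le1$ and $|sF_l|\le\sigma\le|s|$, we have $|T_{ji}|\le2\sigma^{j-i}/|s|$. After conjugation by $\operatorname{diag}(\sigma^{-j})$, the matrices $T$ and $E$ have norms at most $2n/|s|$ and $K+1$. For $|s|\ge\lambda_0:=4n(K+1)$, the Neumann series for $G=(I-TE)^{-1}T$ gives (9).

For $|s|\le\lambda_0$, (10) gives $|e|\le C\mu_0(|z|+|w|)$. Since $\|(sI-J)^{-1}\|\le1/k$, (8) gives $|z|\le C|w|$ when $\mu_0$ is small.

In both ranges $w=0$ forces $z=0$, and then $a=x=0$. So there is no eigenvalue with $\operatorname{Re}s\ge0$. $\diamond$

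The next lemma contains the mechanism. An oscillating slope in stage 1 converts a slow perturbation into a fast one. The filters amplify it, and an oscillating slope in stage $j$ converts it back.

*Lemma 5:* There are $\lambda\ge\lambda_0$, $\mu_0$ and $C_1$, depending only on $n,k,K$, with the following property. Let all $\mu_i\le\mu_0$, let $j\ge3$, and put $\Gamma_j=\sup_{\operatorname{Re}s=\lambda}|G_{j1}(s)|$. If $\Gamma_j\ge C_1$ and $\min(\delta_1,\delta_j)>C_1\Gamma_j^{-1/2}$, the nonlinear loop is resonant.

**Proof:** We have $T_{1j}(\lambda)=-\lambda^{-j}\Phi_{jn}(\lambda)$. By (9), we can fix $\lambda$ large and then $\mu_0$ small so that $\gamma:=-G_{1j}(\lambda)\ge\lambda^{-n}/4$.

*Step 1: destabilizing slopes.* Write $\Gamma=\Gamma_j$ and $\nu=\Gamma^{-1/2}$. Choose $\omega>0$ with $|G_{j1}(\lambda+\mathrm i\omega)|\ge\Gamma/2$, and let $\phi=\arg G_{j1}(\lambda+\mathrm i\omega)$. By (9), $\Gamma\le C|\lambda+\mathrm i\omega|^{j-2}$, so $\omega\to\infty$ as $\Gamma\to\infty$. In this step $o(1)$ refers to that limit, uniformly in the $\mu_i$.

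Work with real $2\pi/\omega$-periodic functions in the mean square norm, and let $P$ be the projection onto constants. Let each entry of $G$ act on the $m$th Fourier coefficient through its value at $\lambda+\mathrm im\omega$. This describes the response of the linear system to inputs of the form $e^{\lambda t}$ times a periodic function. By (9),
$$\|G_{11}\|,\ \|G_{jj}\|\le C,\qquad\|G_{1j}+\gamma P\|\le C/\omega,\qquad\|G_{j1}\|\le\Gamma .$$

Close the loop with $w_i=\kappa_i(t)z_i$, where
$$\kappa_1=\theta\nu\cos\omega t,\qquad\kappa_j=-\nu\cos(\omega t+\phi),$$
and the other $\kappa_i$ vanish. Eliminating $z_j$ leaves the equation $\zeta=\theta S\zeta$ for $\zeta=e^{-\lambda t}z_1$, where
$$S\zeta=\nu\big[G_{11}+G_{1j}(I-\kappa_jG_{jj})^{-1}\kappa_jG_{j1}\big](\zeta\cos\omega t).$$
In operator norm $S=S_0+o(1)$, where
$$S_0\zeta=\gamma\Gamma^{-1}P\big[\cos(\omega t+\phi)\,G_{j1}(\zeta\cos\omega t)\big].$$
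The operator $S_0$ is uniformly bounded, its range consists of constants, and $S_01\ge\gamma/4$.

For $0\le\theta\le8/\gamma$, put $\zeta_\theta=(I-\theta(I-P)S)^{-1}1=1+o(1)$. The continuous function $\theta PS\zeta_\theta$ is $0$ at $\theta=0$ and at least $2-o(1)$ at $\theta=8/\gamma$. At a point where it equals $1$, we have $\zeta_\theta=\theta S\zeta_\theta$.

The linear loop with slopes $k_i+\kappa_i(t)$ therefore has the Floquet multiplier $e^{2\pi\lambda/\omega}>1$. Moreover $|\kappa_i|\le C_1\nu$ for a suitable $C_1$.

*Step 2: realization by a solution.* By hypothesis, $k_i+\kappa_i(t)$ lies in the range of $\chi_i'$. Approximate it by a step function with values in that range, choose preimages of these values, and smooth the jumps on short intervals. This gives a smooth periodic $z^*$ with $\chi_i'(z_i^*)$ arbitrarily close to $k_i+\kappa_i$ in $L^1$. The monodromy matrix depends continuously on the coefficients in $L^1$, so a multiplier outside the unit circle persists.

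Put $q=z^*-\int_0^tB(z^*)$. Starting with $a_1=0$, solve successively
$$\mu_{i+1}\dot a_{i+1}+(1+\mu_{i+1}/\epsilon)a_{i+1}=\dot a_i-g_i(z^*)-q_i/\epsilon,$$
choosing each solution to be the sum of a periodic and an affine function. Set
$$x=z^*+a,\qquad\hat d=(q+e)/\epsilon,\qquad d=\hat d+\dot q+\dot e .$$
Then (2)–(5) hold, and $\dot d$ is periodic. Without an observer, use the same formulas with $1/\epsilon=0$.

The deviation of any other solution from this one obeys an equation whose only time dependence is through $z^*$. Its linearization has slopes $\chi_i'(z_i^*)$, so Lemma 2 applies. $\diamond$

**Proof of Theorem 2:** (a) Suppose the loop is not resonant. By Lemma 5, $\Gamma_j\le C$ for $3\le j\le n-1$. By (9) and (8), the remaining entries of the first column of $G$ are also bounded on $\operatorname{Re}s=\lambda$.

For the input $w=(1,0,\dots,0)^T$ on this line, $z$ and $g$ are therefore bounded, and so is $e$ by (8). Also $g_1=1+O(1/|s|)$. With $h_l=1/(sF_l)=\mu_l+1/s$, (10) becomes
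$$h_2\cdots h_j\,e_j=-\mu_{j+1}F_{j+1}\Big(g_1+\sum_{i=2}^jh_2\cdots h_i\,g_i\Big).$$
Take $s=\lambda+\mathrm i/\mu_{j+1}$, so that $|h_l|\le\mu_l+\mu_{j+1}$. For small $\mu_0$, we have $|F_{j+1}|\ge1/3$ and the bracket has modulus at least $1/2$. Hence
$$\mu_{j+1}\le C\prod_{l=2}^j(\mu_l+\mu_{j+1}).$$
Let $j\ge3$. If some $\mu_l$ in the product were at most $\mu_{j+1}$, the right side would be at most $2C(2\mu_0)^{j-2}\mu_{j+1}$. This is impossible for small $\mu_0$. So every factor is at most $2\mu_l$, and (7) follows.

(b) Let $n\ge4$. At $s=\lambda+\mathrm i/\mu$ we have $|T_{n-1,1}|\ge c\mu^{3-n}$, while the error in (9) is at most $C\mu^{4-n}$. Thus $\Gamma_{n-1}\ge c\mu^{3-n}$ for small $\mu$, and Lemma 5 gives the resonance statement.

For the contraction statement, the difference of two solutions solves the linear system with $|w_i|\le\delta_i|\Delta z_i|$. Lemma 4 gives $|G_{ji}|\le C\mu^{-\max(j-i-1,0)}$ on $\operatorname{Re}s\ge0$. Put
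$$h=\frac{n-3}2,\qquad m_1=0,\qquad m_j=\frac{j-2}2\quad(2\le j\le n-1),\qquad m_n=h,$$
and multiply the $j$th input and output by $\mu^{m_j}$. This preserves the inequalities for $w_i$. Each new entry $\mu^{m_j-m_i}G_{ji}$ is $O(\mu^{-h})$, for the following reasons.

- If $j\le i+1$, then $m_i-m_j\le h$.
- If $i+1<j<n$, then $j-i-1-m_j+m_i$ equals $(j-2)/2$ for $i=1$ and $(j-i)/2-1$ otherwise. Both are at most $h$.
- The bound for row $n$ follows from that for row $n-1$ by (8).

Lemma 1 now applies when $\max_i\delta_i\le c\mu^h$. $\diamond$

**Parameter Selection:** Let $n\ge4$, and require all time constants to be at most a small $\mu$. The choice $\mu_2=\mu$, $\mu_{j+1}=cM_j$ satisfies (6) for a small fixed $c$. It gives $\mu_n=(c\mu)^{2^{n-3}}$.

In the setting of Theorem 2(a), this exponent is optimal. Indeed, (7) gives $CM_{j+1}\le(CM_j)^2$, so
$$\mu_n\le(C\mu_2\mu_3)^{2^{n-4}}\le(\sqrt C\,\mu)^{2^{n-3}}.$$

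Suppose instead that the integrator chain uses a common parameter $\mu\le\mu_0$, and that all $\delta_i$ equal a small $\delta>0$. By Theorem 2(b), contraction then imposes a *minimum* filter parameter, of exact order $\delta^{2/(n-3)}$.

**Remark 1:** Condition (7) omits the first ratio $\mu_3/\mu_2$, and Theorem 2(b) with $n=3$ shows that this ratio need not always be small. The disturbances constructed in Lemma 5 depend on the time constants and may be large and fast. The next section uses no disturbance.

## V. Example Without Disturbances

Let $f=0$ and $x_d=d=\hat d=0$, and let all $\mu_i$ equal $\mu$. For $k_0>0$ and $0<\delta\le k_0/2$, define
$$\chi(y)=k_0y+\delta\Big(\sqrt{1+y^2}-1+\int_0^y\sum_{m\ge1}4^{-m}\cos\theta_m(y')\,dy'\Big), \tag{11}$$
where $\theta_m(y)=\tfrac12\,16^m\ln(1+y^2/256^m)$.

Each derivative of $\theta_m$ of positive order is bounded uniformly in $m$ and $y$. Hence $\chi$ is smooth, and each derivative of $\chi(y)-k_0y$ of positive order is uniformly $O(\delta)$. Since $\sum_m4^{-m}=1/3$,
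$$|\chi'-k_0|\le\tfrac43\delta,\qquad\chi(y)-k_0y\ge\delta\big(\tfrac23|y|-1\big). \tag{12}$$
Thus Assumption 3 holds. With $\chi_i=\chi$, both backstepping and the design of Theorem 1 stabilize the origin globally.

**Theorem 3:** In (a) and (b), let every $\chi_i$ be given by (11), use the standard initialization, and fix any $\lambda>0$.

(a) Let $n\ge6$, and fix any $x(0)$ with $x_2(0)\ne0$. For all sufficiently small $\mu$, with a threshold depending on $x(0)$ and $\lambda$,
$$\limsup_{t\to\infty}\ t^{-1}\ln|x(t)|\ge\lambda. \tag{13}$$

(b) Let $n\ge5$. For all sufficiently small $\mu$, (13) holds for $x(0)=(0,\dots,0,-1/\mu)$.

(c) Let $n\le4$, and take any tuning functions satisfying Assumption 3 with $\chi_i(0)=0$. There are $c,\mu_0>0$, depending only on $k,K$, such that the origin is globally exponentially stable whenever $\max_i\delta_i\le c$ and $\mu\le\mu_0$.

**Proof of (a) and (b):** Constants may now depend on $n,k_0,\delta,\lambda$, and in (a) on $x(0)$. Put
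$$N(y)=\int_0^\infty e^{-\lambda t}|y|\,dt,\qquad\bar y=\int_0^\infty e^{-\lambda t}y\,dt .$$
We use the elementary inequalities
$$\lambda N(y)\le|y(0)|+N(\dot y),\qquad N(y)\le\mu|y(0)|+N(y+\mu\dot y). \tag{14}$$

Suppose (13) fails, so that $N(x)<\infty$. Each $\alpha_{i+1}$ is a Lipschitz function of $x,a_2,\dots,a_i$. By induction and (14), $N(a)$ and $N(z)$ are finite. We derive a contradiction for small $\mu$.

The initialization gives $\dot a_i(0)=0$ and $a_{i+1}(0)=-g_i(0)$. In both cases, $a(0)$ is therefore independent of $\mu$.

*Step 1: $x_2$ controls all errors.* The filter equations give
$$(1+\mu\lambda)\bar a_{i+1}=\lambda\bar a_i-\bar g_i+O(1).$$
Hence $|\bar e|\le C\mu(N(z)+1)$. Let $w_i=\chi(z_i)-k_0z_i$, and let $J$ now have diagonal entries $-k_0$. By (5),
$$(\lambda I-J)\bar z=p(0)-\bar w-\lambda\bar e .$$

The first row $\gamma$ of $(\lambda I-J)^{-1}$ has positive entries. Indeed, $\gamma_i=D_{n-i}/D_n$, where $D_{-1}=0$, $D_0=1$ and $D_{m+1}=(\lambda+k_0)D_m+D_{m-1}$. By (12), $\gamma\bar w\ge cN(z)-C$. Since $z_1=x_1$, we obtain for small $\mu$
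$$cN(z)-\gamma p(0)\le N(x_1)+C\le C(N(x_2)+1). \tag{15}$$
Also, by (5) and (14),
$$\mu N(a_n)\le N(p)+N(z)\le C(N(z)+|p(0)|). \tag{16}$$

*Step 2: the solution is large.* We claim that
$$1/\mu+N(z)+\mu N(a_n)\le CN(x_2). \tag{17}$$
In case (b), $-\gamma p(0)=\gamma_n/\mu$ and $|p(0)|=1/\mu$, so this follows from (15) and (16). In case (a), $p(0)$ is bounded, and it suffices to show that $\mu N(a_n)\ge c/\mu$.

Put $\tau=t/\mu$ and $v=\dot a_2$. For $i\ge3$, put $X_i=\mu^{i-3}x_i$ and $A_i=\mu^{i-3}a_i$. Then
$$\partial_\tau(x_1,x_2,a_2)=\mu(x_2,X_3,v),\qquad\partial_\tau v=-v-\chi'(x_1)x_2,$$
$$\partial_\tau A_3=-A_3+v-g_2,\qquad\partial_\tau X_n=\partial_\tau A_n-\mu^{n-2}g_n,$$
and, for $3\le i<n$,
$$\partial_\tau A_{i+1}=-A_{i+1}+\partial_\tau A_i-\mu^{i-2}g_i,\qquad\partial_\tau X_i=X_{i+1}.$$
For $i\ge3$, $|\mu^{i-2}g_i|$ is at most $C\mu$ times the norm of these variables. By Gronwall's inequality they are bounded on $0\le\tau\le1$, uniformly in $\mu$. So $x_1,x_2,g_2$ are constant there up to $O(\mu)$.

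Moreover $v(0)=0$, $A_3(0)=-g_2(0)$, and $A_i(0)=O(\mu)$ for $i\ge4$. Hence $A_n$ converges uniformly on $[0,1]$ to the function with Laplace transform
$$-\chi'(x_1(0))\,x_2(0)\,\frac{s^{n-4}}{(1+s)^{n-1}} .$$
This function is analytic and nonzero. Thus $\mu N(a_n)\ge c\mu^{5-n}\ge c/\mu$ for $n\ge6$, which proves (17).

In both cases $\mu\dot v+v=-\chi'(x_1)x_2$ and $v(0)=0$, so $N(v)\le CN(x_2)$. Next, $\mu\dot a_3+a_3=v-g_2$ gives $N(a_3)\le CN(x_2)$. Finally, $x_3=z_3+a_3$ and $\dot g_2=\chi'(z_2)(x_3-v)+x_2$. Therefore the function
$$H=1/\mu+|z|+\mu|a_n|+|x_3|+|\dot g_2|$$
satisfies $N(H)\le C_2N(x_2)$ for a constant $C_2$.

*Step 3: an interval of nearly uniform motion.* Fix $b>0$ with $e^{\lambda b}\le2$ and $4C_2b\le1$. Partition $[0,\infty)$ into intervals of length $b$. On at least one of them, say $I$,
$$\int_Ie^{-\lambda t}H\,dt\le C_2\int_Ie^{-\lambda t}|x_2|\,dt .$$
With $R=\max_I|x_2|$, this gives $\int_IH\le R/2$. It follows that $R\ge2b/\mu$. Since $\dot x_2=x_3$ and $\dot x_1=x_2$, it also follows that $R/2\le|x_2|\le R$ and $|x_1|\le CR$ on $I$.

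The function $x_1$ is monotone on $I$ and changes by at least $bR/6$ over the middle third. So $|x_1|\ge bR/12$ on one of the outer thirds, which we call $I'$.

Choose $Q=16^m$ with $Q\le\mu^{-3/4}<16Q$. On $I'$ we have $Q/|x_1|=O(\mu^{1/4})$. Therefore, as $\mu\to0$,
$$\frac d{dt}\theta_m(x_1)=\frac{Qx_2}{x_1}(1+o(1)),\qquad\Big|\frac d{dt}\theta_l(x_1)\Big|\le\frac{16^l|x_2|}{|x_1|}\quad(l\ge1), \tag{18}$$
where $c\le|x_2/x_1|\le C$.

Divide $I'$ into intervals of length $\Lambda/Q$, discarding any remainder, where $\Lambda$ is a large constant. One of them, $I''$, satisfies
$$\int_{I''}H\,dt\le CR/Q. \tag{19}$$
On $I''$, both $x_1$ and $x_2$ are constant up to relative errors $O(1/Q)$.

Put $r=n-3\ge2$. If $\Lambda$ is large enough, (18) provides $t_0$ such that
$$\theta_m(x_1(t_0))\in2\pi\mathbb Z,\qquad[t_0,t_0+(r\pi+1)\ell]\subset I'',\qquad\ell:=\frac{|x_1(t_0)|}{Q|x_2(t_0)|}.$$
Here $c/Q\le\ell\le C/Q$, so $\mu\le\ell\le1$ for small $\mu$.

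*Step 4: $\dot g_1$ oscillates on this interval.* Define
$$U(\tau)=\chi'(x_1(t_0+\ell\tau)),\qquad\mathcal DU(\tau)=\sum_{i=0}^r(-1)^i\binom riU(\tau+i\pi).$$
For $0\le\tau\le1/10$, the terms of (11) contribute to $\mathcal DU/\delta$ as follows.

- By (18), the $m$th term of the series contributes $2^r4^{-m}(\cos\tau+o(1))$.
- The terms with $l>m$ contribute at most $2^r4^{-m}/3$ in modulus.
- For $l<m$, the $l$th term has Lipschitz constant at most $4^{-l}16^{l-m}(1+o(1))$ in $\tau$. Together these terms contribute at most $2^{r-1}\pi4^{-m}(1+o(1))/3$ in modulus.
- The square root contributes $O(\mu^2)$, since $|x_1|\ge c/\mu$. The linear term contributes nothing.

Since $\cos(1/10)>1/3+\pi/6$, we obtain $\mathcal DU\ge cQ^{-1/2}$ on $[0,1/10]$.

Fix a smooth probability density $\rho$ supported in $(0,1/10)$. Let $\varphi$ be its convolution with $r$ copies of the indicator function of $[0,\pi]$. Then $\int U\varphi^{(r)}=\int\rho\,\mathcal DU$. Since $\dot g_1=\chi'(x_1)x_2$,
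$$Z:=\Big|\int\dot g_1(t)\,\varphi^{(r)}\Big(\frac{t-t_0}\ell\Big)dt\Big|\ge\ell R\,(cQ^{-1/2}-CQ^{-1})\ge cRQ^{-3/2}. \tag{20}$$

*Step 5: the filters forbid this oscillation.* Write $\partial=d/dt$. Eliminating $a_2,\dots,a_{n-1}$ from $(1+\mu\partial)a_{i+1}=\partial a_i-g_i$ gives
$$-\partial^r\dot g_1=(1+\mu\partial)^{n-1}a_n+(1+\mu\partial)\partial^{r-1}\dot g_2+\sum_{i=3}^{n-1}(1+\mu\partial)^{i-1}\partial^{r+2-i}g_i .$$
Multiply by $\ell^r\varphi((t-t_0)/\ell)$ and integrate by parts. Using $\mu\le\ell\le1$, $r\ge2$ and (19), we obtain
$$Z\le C\int_{I''}\big(\ell^r|a_n|+\ell|\dot g_2|+\ell|z|\big)dt\le\frac{C\ell^2}\mu\int_{I''}H\,dt\le\frac{CR}{\mu Q^3}.$$
Together with (20), this gives $\mu Q^{3/2}\le C$. But $\mu Q^{3/2}\ge\mu^{-1/8}/64$, which is a contradiction for small $\mu$. $\diamond$

**Proof of (c):** Put $w_i=\chi_i(z_i)-k_iz_i$. Then $|w_i|\le\delta_i|z_i|$ and $|\dot w_1|\le\delta_1|\dot z_1|$.

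By Lemma 4 and (8), all entries of $G$ except $G_{31}$ are uniformly bounded on $\operatorname{Re}s\ge0$. So are $G_{31}/(1+s)$ and all $sG_{1i}$. Add $w_1$ to the state, take $(w_1+\dot w_1,w_2,\dots,w_n)$ as the input, and take $(z,\dot z_1)=(z,x_2)$ as the output. This linear system is stable, and its $H_\infty$ norm is bounded uniformly in $\mu\le\mu_0$. The input is at most $2\max_i\delta_i$ times the output in norm, so Lemma 1 applies. $\diamond$

**Remark 2:** By Lemma 4, the origin in Theorem 3(a) is locally exponentially stable for each small $\mu$, so linearization does not reveal the failure. Yet initial states arbitrarily near the origin give solutions that leave every compact set once $\mu$ is small. The compactness hypothesis in [1, Theorem 1] therefore cannot in general be met by reducing $\mu$. We do not decide whether a fixed initial state can diverge for all small $\mu$ when $n=5$.

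## VI. Conclusion

Under Assumptions 1–3, DSC inherits the contraction of backstepping when each filter time constant is small compared with the product of its predecessors. For integrator chains with non-affine tuning functions and fast filters, the resulting doubly exponential bandwidth is unavoidable. With a common small filter parameter, a nearly linear tuning function can destroy global stability from order five, and semi-global stability from order six. State-dependent control coefficients and exact constants remain open.
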